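# Nearly Tight Competitive Ratios for Long-Only Rolling-Window Portfolios with Transaction Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the optimal competitive ratio for long-only mean-variance trading with proportional costs and a rolling covariance estimate. The loss is the shortfall from frictionless trading, and the benchmark is the best portfolio sequence in hindsight. Consider $m$ assets, $T$ periods, a constant cost rate $c$, returns bounded by $Y$, arbitrary return forecasts, and a covariance window $2\le j\le T$. Within a factor $O(\log^2(mT))$, the optimal ratio is
$$\min\Big\{\sqrt m,\ \sqrt T,\ 1+H^{1/3},\ 1+(HT/j)^{1/5}\Big\},\qquad H=TY^2/c.$$
The last two terms come from an algorithm that chooses its rebalancing windows online. For a constant covariance matrix with $\ell_1$ condition number $\kappa$, the same algorithm is $O(\kappa^{1/5}\log^2(m\kappa))$-competitive at every horizon. When the number of assets is unrestricted, the exponent $1/5$ cannot be lowered.

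## 1 Introduction

An estimation window affects a portfolio in two ways. It determines how accurate the estimates are, and it determines how quickly the investor's objective changes. Under transaction costs, the second effect matters in its own right, because a trade pays off only if the new position stays desirable for long enough. How much must an online investor lose relative to one who knows all future estimates, and how does that loss depend on the window size?

Most work on window size concerns accuracy; see Pesaran and Timmermann (2007), Inoue et al. (2017), and Wang et al. (2026). Liu and Hsieh (2026) bring turnover into the problem. Each of their windows drives a one-period, long-only, cost-sensitive mean-variance program, and Fixed Share (Herbster and Warmuth, 1998) combines the resulting portfolios. Their regret bound is relative to these one-period experts, all of which can be far from the best trading plan (Remark 2.2). Jacobsen et al. (2026) and Li and Zhang (2026) obtain strongly adaptive regret bounds with movement costs. Such guarantees are additive and do not bound the ratio to the optimal loss.

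That ratio is the subject of convex function chasing (Friedman and Linial, 1993). With zero covariance, our problem is the uniform metrical task system, whose ratio is $\Theta(\log m)$ (Borodin et al., 1992). Blum and Burch (2000) connect that problem to expert algorithms. For general convex losses, ratios linear in the dimension were obtained by Argue et al. (2020b) and, in every norm, by Sellke (2020). Christianson (2026) shows that linear dependence is necessary in every norm.

Dimension-free ratios need more structure, such as polyhedral or quadratic growth (Chen et al., 2018; He et al., 2026). The closest result is due to Argue et al. (2020a). For Euclidean movement and functions of condition number $\kappa$, they prove an upper bound $O(\sqrt\kappa)$ and a lower bound $\Omega(\kappa^{1/3})$. Their constrained upper bound measures each loss from its unconstrained minimum. We measure it from the long-only optimum, which is more demanding, and we charge $\ell_1$ turnover.

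Our main contribution is a characterization of the optimal ratio, up to logarithms, in all the parameters of the rolling-window model. To our knowledge, the exponent $1/5$ and the dependence on the window size are new. The algorithm stays near a base portfolio until that portfolio stops fitting the data, and then refits it to the last *two* windows. The overlap forces window lengths to double, except on a limited number of occasions. This controls the number of refits, and hence the turnover.

## 2 Problem Formulation

There are $m\ge2$ assets, and portfolios lie in $\mathcal W:=\{w\in\mathbb R_+^m:\mathbf 1^\top w=1\}$. We write $\|\cdot\|$ for the $\ell_1$ norm and call $x$ *zero-sum* if $\mathbf 1^\top x=0$. The notation $O(\cdot)$ hides only universal constants.

### 2.1 Rolling Estimates and the Cost-Sensitive Mean-Variance Model

Let $y(t)\in\mathbb R^m$ be the return vector of period $t$. Given an initial history, a window of size $j\ge2$ gives
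$$\widehat\mu_j(t):=\frac1j\sum_{s=t-j}^{t-1}y(s),\qquad \widehat\Sigma_j(t):=\frac1{j-1}\sum_{s=t-j}^{t-1}\big(y(s)-\widehat\mu_j(t)\big)\big(y(s)-\widehat\mu_j(t)\big)^\top .$$

In period $t$, the investor observes a forecast $\mu(t)\in\mathbb R^m$ and a matrix $\Sigma(t)\succeq0$, and then chooses $w(t)\in\mathcal W$. Define
$$U_t(w):=\mu(t)^\top w-\tfrac12w^\top\Sigma(t)w,\qquad \ell_t(w):=\max_{u\in\mathcal W}U_t(u)-U_t(w).$$
For a cost rate $c>0$ and an initial portfolio $w(0)=w_0$, the *cost-sensitive loss* is
$$\mathcal L(w):=\sum_{t=1}^T\Big[\ell_t(w(t))+c\,\|w(t)-w(t-1)\|\Big].$$
Minimizing $\mathcal L$ is the same as maximizing total mean-variance utility net of costs.

### 2.2 Competitive Ratio

Let $\mathrm{OPT}$ be the minimum of $\mathcal L$ over all sequences in $\mathcal W^T$. No switching budget is imposed.

**Definition 2.1.** An online algorithm with portfolios $\widehat w(t)$ is *$R$-competitive* on a class of inputs if $\mathbb E\,\mathcal L(\widehat w)\le R\cdot\mathrm{OPT}$ for every input in the class. The expectation is over the algorithm's randomization, if any.

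**Remark 2.2 (One-Period Experts).** Expert $j$ of Liu and Hsieh (2026) maximizes $U_t(w)-c\|w-w_j(t-1)\|$ with $\mu=\widehat\mu_j$ and $\Sigma=\widehat\Sigma_j$. Take $m=2$, $w_0=(1,0)$, and $y(t)\equiv(0,c)$. Moving one unit to the second asset gains $c$ in the current period and costs $2c$, so no expert ever trades. Every aggregate of the experts then has loss $Tc$, while $\mathrm{OPT}\le2c$.

### 2.3 Competitive Rebalancing Problem

**Problem 2.3.** Fix $m,T,c,Y>0$ and $2\le j\le T$. Consider all inputs with arbitrary $w_0$, arbitrary forecasts $\mu(t)$, returns $\|y(t)\|_\infty\le Y$, and $\Sigma(t)=\widehat\Sigma_j(t)$. Determine the infimum $\mathrm{CR}_j$ of the achievable competitive ratios.

Our algorithm handles a larger class of covariance sequences.

**Assumption 2.4.** There are known parameters $\sigma>0$, $\kappa\in[1,\infty]$, and $V\in[0,\infty]$, and there are numbers $\gamma_t\ge0$ with $\sum_{t=2}^T\gamma_t\le V$, such that every zero-sum $x$ satisfies
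$$\frac{\sigma^2}{\kappa}\|x\|^2\le x^\top\Sigma(t)x\le\sigma^2\|x\|^2,\qquad x^\top\big(\Sigma(t)-\Sigma(t-1)\big)x\le\gamma_t\,\sigma^2\|x\|^2\quad(t\ge2).$$

We call $\kappa$ the $\ell_1$ condition number and $V$ the covariance variation budget. Singular matrices are allowed by taking $\kappa=\infty$. A constant covariance has $V=0$.

## 3 Theoretical Results

### 3.1 Cost-Sensitive Competitive Ratio Bounds

**Theorem 3.1 (Optimal Ratio for a Rolling Window).** In Problem 2.3, let $H:=TY^2/c$ and
$$R_j:=\min\Big\{\sqrt m,\ \sqrt T,\ 1+H^{1/3},\ 1+(HT/j)^{1/5}\Big\}.$$
There is a universal constant $C$ such that
$$C^{-1}R_j\ \le\ \mathrm{CR}_j\ \le\ C\,R_j\log^2(mT).$$
The upper bound is achieved by deterministic algorithms, and the lower bound also holds for randomized ones.

*Proof.* We use Theorem 3.5 and Propositions 3.6 and 3.7 below. Write
$$x^\top\widehat\Sigma_j(t)x=\frac1{j-1}\min_{a\in\mathbb R}\sum_{s=t-j}^{t-1}\big(x^\top y(s)-a\big)^2.$$
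Taking $a=0$ bounds this by $2Y^2\|x\|^2$. Taking $a=x^\top\widehat\mu_j(t-1)$ bounds it by $x^\top\widehat\Sigma_j(t-1)x+4Y^2\|x\|^2/(j-1)$. Hence Assumption 2.4 holds with $\sigma=2Y$, $\kappa=\infty$, and $V=2T/j$.

If one of the last two terms attains the minimum in $R_j$, apply Theorem 3.5. Its parameter $\Gamma$ then satisfies $\Gamma\le2R_j\le2\sqrt T$. Otherwise, apply Proposition 3.6.

For the lower bound, apply Proposition 3.7 with the largest admissible $d$, and use $\mathrm{CR}_j\ge1$. If no $d$ is admissible, then $R_j=O(1)$ and $\mathrm{CR}_j\ge1$ suffices. ∎

When the terms $\sqrt m$ and $\sqrt T$ are inactive, the theorem identifies a critical window size $j_0=T^{1/3}(c/Y^2)^{2/3}$. Up to logarithms, a window shorter than $j_0$ is as hard to trade against as a covariance that changes arbitrarily. Beyond $j_0$, the quantity $R_j-1$ decays as $j^{-1/5}$.

### 3.2 Adaptive Windows for Rebalancing

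Under Assumption 2.4, set
$$\bar H:=\min\{\kappa,\ T\sigma^2/c\},\qquad \Gamma:=1+\min\big\{\bar H^{1/3},\ (\bar H(1+V))^{1/5}\big\},\qquad \Lambda:=\log(1+32m\Gamma^2).$$
Then $\Lambda>4$ and $\bar H\le\Gamma^5$.

**Continuous time.** Let $\tau:=\sigma^2/(2c)$ and identify period $t$ with the interval $[(t-1)\tau,t\tau)$. For $s$ in this interval, let $|x|_s:=(x^\top\Sigma(t)x)^{1/2}/\sigma$ and let $p(s)$ be a fixed maximizer of $U_t$ on $\mathcal W$. Put
$$g_i(s):=\frac2{\sigma^2}\Big(\max_l\partial_lU_t(p(s))-\partial_iU_t(p(s))\Big)\ge0.$$
Optimality gives $g(s)^\top p(s)=0$. Expanding $U_t$ at $p(s)$ therefore yields
$$\ell_t(w)=c\tau f_s(w),\qquad f_s(w):=|w-p(s)|_s^2+g(s)^\top w. \tag{1}$$

The *cost* of a path $x(s)\in\mathcal W$ starting from $w_0$ is $\int f_s(x(s))\,ds$ plus its total $\ell_1$ variation. We construct such a path causally, and let $\widehat w(t)$ be its average over period $t$. This average can be computed once $\mu(t)$ and $\Sigma(t)$ are known.

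Sampling $x$ once per period does not increase its variation. Averaging over the sampling times and using convexity gives
$$\mathcal L(\widehat w)\le c\cdot\operatorname{cost}(x). \tag{2}$$

**Phases.** Time is divided into phases, each with a center $a\in\mathcal W$ and a radius $B\le4$. Within a phase, define
$$\delta:=\frac B{4\Gamma^2},\qquad\theta:=\frac B\Gamma,\qquad\nu:=\frac\delta{4m},\qquad\mathcal W_B:=\{w\in\mathcal W:\|w-a\|\le B\}.$$
Let $D(u,w):=\psi(u)-\psi(w)-\nabla\psi(w)^\top(u-w)$, where
$$\psi(w):=\sum_{i=1}^m\big[\varphi(w_i)+\varphi(w_i-a_i)\big],\qquad\varphi(z):=(|z|+\nu)\log(1+|z|/\nu)-|z|.$$
The function $\varphi$ is a standard mirror-descent regularizer; see, e.g., Jacobsen and Cutkosky (2022).

A phase consists of consecutive windows $I_k=[s_k,s_{k+1})$ of lengths $L_k$. Window $k$ has a base portfolio $b_k$, and $b_1=a$.

*Step 1: Exponential weighting.* Let $G(s):=\int_{s_k}^sg(u)\,du$ and $Z(s):=\sum_ib_{k,i}e^{-G_i(s)}$. Hold
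$$x_i(s)=b_{k,i}\,e^{-G_i(s)}/Z(s).$$

*Step 2: Closing the window.* Close it at the first time $s$ at which one of the following holds:
$$\text{(I)}\ \ Z(s)=e^{-\delta},\qquad\text{(II)}\ \int_{s_k}^s|b_k-p(u)|_u^2\,du=\theta,\qquad\text{(III)}\ \ s-s_k=\theta/\delta^2.$$

*Step 3: Refitting to two windows.* Define $\rho_{k,i}:=1-e^{-G_i(s_{k+1})}$ and the misfit
$$M_k(w):=\Big(\frac1\theta\int_{I_k}|w-p(s)|_s^2\,ds\Big)^{1/2},\qquad M_0:=0.$$
Form the convex function
$$F_k(w):=\rho_k^\top w+\delta\big(M_k(w)-\tfrac1{10}\big)_++\delta\big(M_{k-1}(w)-\tfrac1{10}\big)_+.$$
Let $b_{k+1}$ attain the minimum
$$\chi_k:=\min_{w\in\mathcal W_B}\big[F_k(w)+D(w,b_k)\big]. \tag{3}$$

*Step 4: Rescaling.* A phase ends in one of two ways.

- It *aborts* as soon as $\chi_1+\dots+\chi_k>4\Lambda B$. The next phase has the same center and radius $\min\{2B,4\}$.
- Otherwise, it *expires* once it has lasted $16\kappa/B$, which never happens if $\kappa=\infty$. The next phase has radius $B/2$, and its center is the time average of $p$ over the expired phase.

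**Initialization.** Hold $w_0$ as long as $\ell_t(w_0)=0$. Deleting these initial periods cannot increase $\mathrm{OPT}$, so we assume $\ell_1(w_0)>0$. The first center is $w_0$. The first radius $B_1$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\min_{w\in\mathcal W}\{\ell_1(w)/c+\|w-w_0\|\}$. Thus $0<B_1\le\min\{2,\mathrm{OPT}/c\}$.

Each expired phase lasts at least $4$, so the radii are bounded away from zero on a finite horizon. Since $g$ is bounded, so are the lengths of closed windows. Hence there are finitely many windows and phases.

### 3.3 Adaptive-Window Bounds

We first record the properties of the refitting step.

**Lemma 3.2 (Refitting).** For any $B>0$, all $w,w'\in\mathcal W_B$, and all $\rho\in[0,1]^m$:

1. $\|w'-w\|^2\le4B\,D(w',w)$.
2. $\rho^\top w\le2\rho^\top w'+2D(w',w)+\delta/4$.
3. If (3) is run from $b_1=a$ with arbitrary continuous convex functions $F_k$, then for all $u_1,\dots,u_N\in\mathcal W_B$, with $u_0:=a$,
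$$\sum_{k=1}^N\chi_k\le\sum_{k=1}^NF_k(u_k)+3\Lambda\sum_{k=1}^N\|u_k-u_{k-1}\|.$$

The next lemma is the source of the exponents $1/3$ and $1/5$. It does not refer to a comparator.

**Lemma 3.3 (Cost of a Phase).** A phase of radius $B$ has $O(\Lambda\Gamma^2\log(2\Gamma))$ windows. Its cost, including the move to the next center, is $O(\Lambda\Gamma\log(2\Gamma))\,B$.

**Lemma 3.4 (Sum of the Radii).** The radii of all phases sum to at most $11\,\mathrm{OPT}/c$.

The three lemmas are proved in Appendix A.

**Theorem 3.5 (Competitive Ratio of Adaptive Windows).** Under Assumption 2.4, for every forecast sequence,
$$\mathcal L(\widehat w)\le O\big(\Gamma\log(m\Gamma)\log(2\Gamma)\big)\cdot\mathrm{OPT}.$$
In particular, for a constant covariance with $\kappa<\infty$, the ratio is $O(\kappa^{1/5}\log^2(m\kappa))$, and this is achieved without knowing $T$.

*Proof.* Sum Lemma 3.3 over the phases, then apply Lemma 3.4 and (2). The proofs use $\bar H$ only through the bound $16\bar H/B$ on the duration of a phase. We may therefore replace $\bar H$ by $\kappa$, which gives the last claim. ∎

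The other two terms of Theorem 3.1 need no restriction on the covariances. The $\sqrt m$ bound adapts the functional Steiner point of Sellke (2020).

**Proposition 3.6 (Few Periods or Few Assets).** For arbitrary $\mu(t)$ and $\Sigma(t)\succeq0$, there are deterministic online algorithms with ratios $O(\log m+\sqrt{T\log m})$ and $O(\sqrt m\log^{3/2}(2T))$, respectively.

*Proof.* See Appendix A. ∎

### 3.4 Lower Bounds

Both constructions reveal one random sign at a time, following Friedman and Linial (1993). See also Bubeck et al. (2020) for $\ell_p$ norms and Argue et al. (2020a) for quadratic losses.

**Proposition 3.7 (Rolling Covariance).** In the setting of Theorem 3.1, let $d\ge1$ be a power of two with
$$d\le\min\Big\{\frac{m-1}2,\ \frac T2,\ \Big(\frac H6\Big)^{2/3},\ \Big(\frac{HT}{12j}\Big)^{2/5}\Big\}.$$
Then $\mathrm{CR}_j\ge\sqrt d/4$.

Freezing the covariance does not remove the exponent $1/5$. In the next construction, the long-only constraint plays the role of the changing covariance.

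**Proposition 3.8 (Constant Covariance).** Let $d\ge1$ be a power of two, $T\ge d$, and $c>0$. There is a constant covariance matrix on $4d+1$ assets that satisfies Assumption 2.4 with $\kappa=144d^{5/2}$ and $T\sigma^2/c\le54d^{5/2}$, and for which every online algorithm has ratio at least $\sqrt d/24\ge\kappa^{1/5}/70$.

Both propositions are proved in Appendix A.

### 3.5 Window Selection for the Mean

Theorem 3.5 requires no stability of the forecasts. The window for the mean can therefore be chosen for accuracy alone.

Let $\Sigma$ be constant with $\kappa<\infty$, and define
$$\|e\|_*:=\max\{e^\top x:\mathbf 1^\top x=0,\ x^\top\Sigma x\le1\}.$$
Suppose that the returns are random, with $\|y(t)\|_*\le Y_*$ for all $t$, including the initial history. Let $\mu^\circ(t)$ be the conditional mean of $y(t)$ given the past. Write $\mathcal L^\circ$ and $\mathrm{OPT}^\circ$ for the loss and its minimum when $\mu^\circ$ replaces $\mu$.

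Run Fixed Share over a set $\mathcal N$ of $n$ windows, with losses $\|\widehat\mu_j(t)-y(t)\|_*^2$, learning rate $1/(8Y_*^2)$, and mixing parameter $\alpha\in(0,1)$. With $q(t)$ denoting its weights, pass $\mu(t)=\sum_jq_j(t)\widehat\mu_j(t)$ to the algorithm of Section 3.2.

**Corollary 3.9 (Unknown Means).** Let $R$ be the ratio in Theorem 3.5. For every fixed sequence $(j_t)\in\mathcal N^T$ with at most $K\le T-1$ switches,
$$\mathbb E\,\mathcal L^\circ(\widehat w)\le4R\,\mathbb E\,\mathrm{OPT}^\circ+(2R+1)\Big(\sum_{t=1}^T\mathbb E\|\widehat\mu_{j_t}(t)-\mu^\circ(t)\|_*^2+8Y_*^2\,\mathcal C\Big),$$
where $\mathcal C:=(K+1)\log n+K\log\frac1\alpha+(T-K-1)\log\frac1{1-\alpha}$.

*Proof.* See Appendix A. ∎

The bound contains neither the turnover of the window portfolios nor the variation of the weights $q(t)$.

## 4 Concluding Remarks

We have determined, up to logarithms, what a long-only mean-variance investor must lose by trading online with a covariance window of size $j$. Once $j$ is long enough, the governing term is $(T^2Y^2/(cj))^{1/5}$. The exponent $1/5$ persists for a constant covariance.

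The guarantees are multiplicative, so they do not imply vanishing regret. The cost rate is constant, and, as in Liu and Hsieh (2026), turnover ignores the drift of weights caused by returns. The upper bounds cover all forecasts, including rolling sample means, while the lower bounds use specially chosen forecasts. The optimal ratio under the restriction $\mu=\widehat\mu_j$ remains open, as do the exact logarithmic factors. We have not optimized constants or run experiments.

## Appendix A Technical Proofs

### Proof of Lemma 3.2

We have $\varphi'(z)=\operatorname{sign}(z)\log(1+|z|/\nu)$ and $\varphi''(z)=1/(|z|+\nu)$.

*Part 1.* For $w\in\mathcal W_B$, the Cauchy–Schwarz inequality gives
$$x^\top\nabla^2\psi(w)x\ge\sum_i\frac{x_i^2}{|w_i-a_i|+\nu}\ge\frac{\|x\|^2}{B+m\nu}\ge\frac{\|x\|^2}{2B}.$$
Taylor's formula proves the claim.

*Part 2.* Put $X=w_i+\nu$ and $X'=w_i'+\nu$. The contribution $D_i\ge0$ of the term $\varphi(w_i)$ to $D(w',w)$ satisfies
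$$D_i=X'\log\frac{X'}X-X'+X\ge\big(\sqrt X-\sqrt{X'}\big)^2\ge\frac X2-X'.$$
Hence $w_i\le2w_i'+2D_i+\nu$. Multiply by $\rho_i$, sum over $i$, and use $m\nu=\delta/4$.

*Part 3.* Note that $\Lambda=\log(1+2B/\nu)$. As $w$ ranges over $\mathcal W_B$, the value $\varphi'(w_i)$ varies by at most $\Lambda$, and $\varphi'(w_i-a_i)$ varies by at most $2\Lambda$. Thus $D(\cdot,b)$ is $3\Lambda$-Lipschitz on $\mathcal W_B$ for every $b\in\mathcal W_B$.

First-order optimality in (3) and the three-point identity for $D$ give
$$\chi_k+D(u_k,b_{k+1})\le F_k(u_k)+D(u_k,b_k)\le F_k(u_k)+D(u_{k-1},b_k)+3\Lambda\|u_k-u_{k-1}\|.$$
Sum over $k$ and use $D(u_0,b_1)=0$. ∎

### Proof of Lemma 3.3

Let $1,\dots,N$ be the windows that close without causing an abort. The phase contains at most one further window. Its duration is at most $\min\{16\kappa/B,\,T\tau\}\le16\bar H/B$, because $B\le4$. With $\Delta_k:=b_{k+1}-b_k$, Step 4 and Lemma 3.2(1) give
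$$\sum_{k\le N}\chi_k\le4\Lambda B,\qquad\sum_{k\le N}\|\Delta_k\|^2\le16\Lambda B^2,\qquad\sum_kL_k\le\frac{16\bar H}B. \tag{4}$$

*Irregular windows.* Call $k\le N$ *regular* if $k\ge2$, both $\chi_{k-1}$ and $\chi_k$ are less than $\delta/10$, and (III) does not hold when window $k$ closes.

By (4), at most $160\Lambda\Gamma^2$ indices have $\chi_k\ge\delta/10$. A window closed by (III) has length $16\Gamma^3/B$, so there are at most $\bar H/\Gamma^3\le\Gamma^2$ such windows. Hence only $O(\Lambda\Gamma^2)$ windows are irregular.

*Regular windows.* If (I) closes window $k$, then $\rho_k^\top b_k=1-e^{-\delta}\ge\delta/2$, since $\delta\le1$. Lemma 3.2(2) then gives $\chi_k\ge\delta/8$. A regular window is therefore closed by (II), so $M_k(b_k)=1$.

Since $\chi_{k-1},\chi_k<\delta/10$, each of $M_k(b_{k+1})$, $M_{k-1}(b_{k+1})$, and $M_{k-1}(b_k)$ is at most $1/5$. The triangle inequality yields
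$$\int_{I_k}|\Delta_k|_s^2\,ds\ge\frac{16}{25}\theta,\qquad\int_{I_{k-1}}|\Delta_k|_s^2\,ds\le\frac4{25}\theta. \tag{5}$$
In particular,
$$L_k\|\Delta_k\|^2\ge\tfrac{16}{25}\theta. \tag{6}$$
By the definition of $\Gamma$, at least one of the following two cases holds.

*Case 1: $\bar H\le\Gamma^3$.* Sum the square roots of (6), and apply the Cauchy–Schwarz inequality with (4). The number $N_r$ of regular windows satisfies
$$N_r^2\le\frac{25}{16\theta}\cdot\frac{16\bar H}B\cdot16\Lambda B^2\le400\Lambda\Gamma^4.$$

*Case 2: $\bar H(1+V)\le\Gamma^5$.* Let $V_k$ be the sum of $\gamma_t$ over the periods $t\ge2$ that begin in $I_{k-1}\cup I_k$. Then $\sum_kV_k\le2V$. For $s\in I_{k-1}$ and $s'\in I_k$, Assumption 2.4 gives
$$|\Delta_k|_{s'}^2\le|\Delta_k|_s^2+V_k\|\Delta_k\|^2.$$
Average over $s$, integrate over $s'$, and use (5):
$$\frac{16}{25}\theta\le\frac4{25}\theta\,\frac{L_k}{L_{k-1}}+L_kV_k\|\Delta_k\|^2.$$
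Thus a regular window either *doubles*, meaning $L_k\ge2L_{k-1}$, or satisfies $L_kV_k\|\Delta_k\|^2\ge8\theta/25$.

Let $N_v$ count the windows of the second kind. Summing cube roots and applying Hölder's inequality with (4) gives
$$N_v^3\le\frac{25}{8\theta}\cdot\frac{16\bar H}B\cdot2V\cdot16\Lambda B^2\le1600\Lambda\Gamma^6.$$

By (6) and $\|\Delta_k\|\le2B$, every regular window has length between $4\theta/(25B^2)$ and $\theta/\delta^2$. The ratio of these bounds is $100\Gamma^4$. So at most $1+\log_2(100\Gamma^4)$ consecutive windows can be regular and double. Each maximal run of such windows is preceded by an irregular window or by one counted in $N_v$.

In both cases, $N+1=O(\Lambda\Gamma^2\log(2\Gamma))$.

*Cost of the windows.* Within window $k$, we have $\int g^\top x\,ds=-\log Z\le\delta$. Also $\dot x_i=x_i(g^\top x-g_i)$, so $\|\dot x\|\le2g^\top x$. The path therefore has variation at most $2\delta$ and stays within $2\delta$ of $b_k$. By rule (II),
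$$\int_{I_k}|x(s)-p(s)|_s^2\,ds\le2\theta+8\delta^2L_k.$$
Returning to $b_k$ at the end of the window costs at most $2\delta$. By (4), all windows and base changes together cost at most
$$(N+1)(5\delta+2\theta)+8\delta^2\cdot\frac{16\bar H}B+4B\sqrt{\Lambda N}.$$
The middle term equals $8\bar HB/\Gamma^4\le8\Gamma B$. The total is thus $O(\Lambda\Gamma\log(2\Gamma))B$.

*Cost of the final move.* Returning from the last base to $a$ costs at most $B$. If the phase expires, let $\bar p$ be the next center. Using $\|x\|\le\sqrt\kappa\,|x|_s$ for zero-sum $x$, rule (II), and the duration $16\kappa/B$, we obtain
$$\|\bar p-a\|\le B+\Big(\frac{\kappa(N+1)\theta}{16\kappa/B}\Big)^{1/2}\le2B+(N+1)\theta.$$
This is within the claimed bound. ∎

### Proof of Lemma 3.4

View an optimal sequence as a right-continuous step path $v(s)$ with $v(0-)=w_0$. For an interval $I=[s,s')$, let $o(I)$ be its cost on $I$, including any jump at $s$. By (1), its total cost is $\mathrm{OPT}/c$.

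For phase $i$, let $B_i$ be its radius and $o_i$ the cost of $v$ on it. Let $e_i$ be the distance between its center and the position of $v$ just before it starts. Note that $e_1=0$ and $e_i\le2$.

*Aborted phases.* We claim that if phase $i$ aborts, then
$$B_i<e_i+o_i\qquad\text{and}\qquad e_{i+1}\le e_i+o_i. \tag{7}$$
The second inequality holds because the center is unchanged. For the first, suppose that $e_i+o_i\le B:=B_i$, and set $u_k:=v(s_k-)$ and $u_0:=a$. Then $u_k\in\mathcal W_B$ and $\sum_k\|u_k-u_{k-1}\|\le B$.

Let $E_l:=\int_{I_l}|v-p|_s^2\,ds$, and let $P_l$ be the variation of $v$ on $I_l$. For $l\in\{k-1,k\}$ with $l\ge1$, we have $\|v(s)-u_k\|\le P_l$ on $I_l$. Since $L_l\le\theta/\delta^2$,
$$M_l(u_k)\le\sqrt{E_l/\theta}+P_l/\delta.$$
The inequalities $\sqrt z-\frac1{10}\le\frac52z$ and $\delta/\theta\le\frac14$ now give
$$\delta\big(M_l(u_k)-\tfrac1{10}\big)_+\le E_l+P_l\le o(I_l).$$

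Each coordinate of $u_k$ is at most the infimum of that coordinate of $v$ on $I_k$, plus its variation there. Each coordinate of $\rho_k$ is at most $1$ and at most the corresponding coordinate of $\int_{I_k}g\,ds$. Therefore
$$\rho_k^\top u_k\le\int_{I_k}g^\top v\,ds+P_k\le o(I_k).$$
It follows that $\sum_kF_k(u_k)\le3B$. Lemma 3.2(3) gives $\sum_k\chi_k\le3B+3\Lambda B\le4\Lambda B$, which contradicts the abort. This proves (7).

*Expired phases.* Suppose that phase $i$ expires. Let $E$ and $P$ be the quadratic cost and the variation of $v$ on it. Then
$$e_{i+1}\le P+\Big(\frac{\kappa E}{16\kappa/B_i}\Big)^{1/2}\le P+E+\frac{B_i}{64}\le o_i+\frac{B_{i+1}}{32}. \tag{8}$$

*Summation.* Consider a maximal run $i,\dots,i'$ of aborted phases, and put $o_0:=0$. By (7), any phase $r$ in the run with $B_r=4$ has $o_r>2$, so $B_r<2o_r$.

The remaining phases, if any, form an initial segment $i,\dots,l$ with doubling radii. Their radii sum to at most $2B_l$. By (7) and (8),
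$$B_l\le o_{i-1}+o_i+\dots+o_l+B_l/32.$$
So the radii in the run sum to at most $3(o_{i-1}+\dots+o_{i'})$. These index ranges are disjoint for different runs. The sum $A$ of all aborted radii is therefore at most $3\,\mathrm{OPT}/c$.

An abort raises the radius by at most $B_i$, and an expiry lowers it by $B_i/2$. Hence the expired radii and the last radius sum to at most $2(B_1+A)$. The total is at most $2B_1+3A\le11\,\mathrm{OPT}/c$. ∎

### Proof of Proposition 3.6

*Few periods.* Initialize as in Section 3.2, fix the center at $w_0$, and define $D$ with $\Gamma=1$, so that $\Lambda=O(\log m)$. In period $t$, solve (3) with loss $\ell_t/c$ and hold the minimizer. If the values $\chi$ accumulated at the current radius would exceed $4\Lambda B$, then instead double $B$, reset the base to $w_0$, and solve the period again. Here $B$ is not capped.

Apply Lemma 3.2(3) with the optimal sequence as comparator. It shows that no reset occurs once $B\ge\mathrm{OPT}/c$, so the radii sum to at most $4\,\mathrm{OPT}/c$. By Lemma 3.2(1), the loss incurred at radius $B$, including the return to $w_0$, is at most $c\,(4\Lambda B+4B\sqrt{\Lambda T}+B)$. Summing over the radii gives the first ratio.

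*Few assets.* Let $\mathcal L_t$ denote the loss over the first $t$ periods. For $z\in[-1,1]^m$, put $\Phi_0:=0$ and
$$\Phi_t(z):=\min_{w(1),\dots,w(t)\in\mathcal W}\Big[\mathcal L_t(w)/c-z^\top(w(t)-w_0)\Big].$$
This function is concave and Lipschitz. For almost every $z$, the last point of a minimizer is $x_t(z)=w_0-\nabla\Phi_t(z)$. Deleting the last period of that minimizer and using $\|z\|_\infty\le1$ gives
$$\Delta_t(z):=\Phi_t(z)-\Phi_{t-1}(z)\ge\ell_t(x_t(z))/c\ge0.$$
Evaluating $\Phi_T$ at an optimal sequence gives $\sum_t\Delta_t(z)\le2\,\mathrm{OPT}/c$.

Let $r:=2+\lceil\log T\rceil$, and give $z$ the density proportional to $\prod_i(1-z_i^2)^r$. Hold $\widehat w(t):=\mathbb E\,x_t(z)\in\mathcal W$. Jensen's inequality gives $\sum_t\ell_t(\widehat w(t))\le2\,\mathrm{OPT}$.

Integration by parts gives $\widehat w(t)-\widehat w(t-1)=\mathbb E[\Delta_t(z)S]$, where $S_i:=-2rz_i/(1-z_i^2)$. Thus, for suitable deterministic sign vectors $\varepsilon_t$,
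$$\sum_t\|\widehat w(t)-\widehat w(t-1)\|=\mathbb E\sum_t\Delta_t(z)\,\varepsilon_t^\top S\le\frac{2\,\mathrm{OPT}}c\ \mathbb E\max_t|\varepsilon_t^\top S|.$$

Since $\int_{-1}^1(1-u^2)^r\,du\ge2/(r+1)$, we have $\mathbb E|S_i|^r\le(2r)^r(r+1)\le(4r)^r$. The $S_i$ are independent and symmetric. The Khintchine and Minkowski inequalities therefore give $(\mathbb E|\varepsilon_t^\top S|^r)^{1/r}\le4r\sqrt{rm}$. Hence
$$\mathbb E\max_t|\varepsilon_t^\top S|\le T^{1/r}\cdot4r^{3/2}\sqrt m\le4e\,r^{3/2}\sqrt m,$$
which gives the second ratio. ∎

### Proof of Proposition 3.7

Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and let $\varepsilon_1,\dots,\varepsilon_d$ be independent uniform signs. Define
$$\xi^{(i)}:=d^{-3/2}\sum_{l\le i}\varepsilon_lh_l.$$
Then $\|\xi^{(i)}\|\le\sqrt d\,\|\xi^{(i)}\|_2\le1$. Also, $h_l^\top\xi^{(i)}$ equals $\varepsilon_l/\sqrt d$ for $l\le i$ and $0$ for $l>i$.

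For $w\in\mathbb R^m$, put $\xi(w):=(w_l-w_{d+l})_{l\le d}$. Let $p^{(i)}$ hold the positive part of $\xi^{(i)}$ in assets $1,\dots,d$, its negative part in assets $d+1,\dots,2d$, and the remainder in asset $2d+1$. Set $w_0:=p^{(0)}$.

*The market.* Let $J:=\lfloor T/d\rfloor$, so that $J\ge\max\{2,T/(2d)\}$. Stage $i$ consists of periods $(i-1)J+1,\dots,iJ$. For $t$ in stage $i$, set
$$y(t-1):=(-1)^tY\,(h_i,-h_i,0,\dots,0),\qquad\mu(t):=\widehat\Sigma_j(t)\,p^{(i)}.$$
All other returns are zero, and $p^{(d)}$ is used after stage $d$. In stage $i$,
$$\ell_t(w)=\tfrac12(w-p^{(i)})^\top\widehat\Sigma_j(t)(w-p^{(i)}).$$
The vector $p^{(d)}-p^{(i)}$ is orthogonal to every return in the current window. Buying $p^{(d)}$ at once and holding it shows that $\mathrm{OPT}\le2c$.

*The online loss.* Fix stage $i$ and let $z(w):=|h_i^\top\xi(w)-\varepsilon_i/\sqrt d|$, which is $1$-Lipschitz. In the $u$-th period of the stage, the window contains $\lfloor\min\{u,j\}/2\rfloor$ disjoint pairs of opposite returns from this stage. Each pair contributes at least $2Y^2z(w)^2$ to the sum of squared deviations. Therefore
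$$\ell_t(w)\ge\frac{Y^2}{j}\Big\lfloor\frac{\min\{u,j\}}2\Big\rfloor z(w)^2.$$
For $2\le u\le J$, the floor is at least $u\min\{J,j\}/(3J)$. Moreover, $\sum_{u=2}^Ju\ge J^2/2$. The coefficients of $z^2$ over the stage thus sum to at least $cA$, where
$$A:=\frac{Y^2J\min\{J,j\}}{6cj}\ge\min\Big\{\frac{HT}{24d^2j},\ \frac H{12d}\Big\}\ge\frac{\sqrt d}2.$$

Let $z_0$ be the value of $z$ at the algorithm's portfolio just before the stage. Let $z_*$ be its smallest value during the stage. The loss of the stage, including turnover, is at least
$$c\,(Az_*^2+z_0-z_*)\ge c\Big(z_0-\frac1{4A}\Big). \tag{9}$$
The portfolio held before the stage is independent of $\varepsilon_i$, so $\mathbb Ez_0\ge1/\sqrt d$. Summing over the $d$ stages gives $\mathbb E\,\mathcal L(\widehat w)\ge c\sqrt d/2$. Since $\mathrm{OPT}\le2c$ for every choice of signs, the claim follows. ∎

### Proof of Proposition 3.8

Keep $h_i$, $\varepsilon_i$, $\xi^{(i)}$, $\xi(w)$, and the stages of length $J=\lfloor T/d\rfloor\ge T/(2d)$ from the preceding proof. In addition to the $2d$ paired assets, use $2d$ assets with weights $w_1^\pm,\dots,w_d^\pm$ and one risk-free asset.

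Let $x'$ denote the $4d$ risky coordinates of $x$. Define the linear forms $X_l^\pm(x):=x_l^\pm\mp h_l^\top\xi(x)/\sqrt d$, and define $\Sigma$ by
$$x^\top\Sigma x:=\frac{3cd^{3/2}}J\Big[\sum_{l=1}^d\big(X_l^+(x)^2+X_l^-(x)^2\big)+d^{-3/2}\|x'\|_2^2\Big].$$
The bracket is at most $9\|x\|^2$. For zero-sum $x$, we have $\|x\|\le2\|x'\|\le4\sqrt d\,\|x'\|_2$, so the bracket is at least $\|x\|^2/(16d^{5/2})$. Assumption 2.4 thus holds with $\sigma^2=27cd^{3/2}/J$ and $\kappa=144d^{5/2}$. In particular, $T\sigma^2/c\le54d^{5/2}$.

Let $\beta:=1/(3d)$. Define two families of portfolios as follows, with any remaining wealth in the risk-free asset.

| Portfolio | Paired assets | $w_l^\pm$ for $l\le i$ | $w_l^\pm$ for $l>i$ |
|---|---|---|---|
| $p^{(i)}$ | positive and negative parts of $\xi^{(i)}/3$ | $0$ | $\beta$ |
| $v^{(i)}$ | positive and negative parts of $\xi^{(d)}/3$ | $0$ | $(1\pm\varepsilon_l)\beta$ |

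The risky weights sum to at most $1/3+2/3$, so these portfolios lie in $\mathcal W$. Start from $w_0=p^{(0)}$. Set $\mu(t)=\Sigma p^{(i)}$ in stage $i$, and $\mu(t)=\Sigma p^{(d)}$ after stage $d$.

*The offline loss.* Hold $v^{(i)}$ in stage $i$, and $v^{(d)}=p^{(d)}$ afterward. The turnover is at most $2+4\beta d=10/3$. All forms $X_l^\pm$ vanish on $v^{(i)}-p^{(i)}$, and
$$\|(v^{(i)}-p^{(i)})'\|_2^2\le\frac1{9d}+2d\beta^2=\frac1{3d}.$$
The losses $\ell_t$ therefore sum to at most $c/2$, and $\mathrm{OPT}\le4c$.

*The online loss.* In stage $i$, let $\zeta(w):=h_i^\top\xi(w)-\varepsilon_i/(3\sqrt d)$. Then
$$X_i^\pm(w-p^{(i)})=w_i^\pm\mp\zeta(w)/\sqrt d.$$
Because $w_i^\pm\ge0$, one of these two numbers is at least $|\zeta(w)|/\sqrt d$. Hence (9) holds with $z=|\zeta|$ and $A=\frac32\sqrt d$.

As before, $\mathbb Ez_0\ge1/(3\sqrt d)$. Summing over the stages gives $\mathbb E\,\mathcal L(\widehat w)\ge c\sqrt d/6$, so the ratio is at least $\sqrt d/24$. ∎

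### Proof of Corollary 3.9

Fix $t$ and let $e:=\mu^\circ(t)-\mu(t)$. Let $p$ and $p^\circ$ be the frictionless optima for $\mu(t)$ and $\mu^\circ(t)$. By (1), every $u\in\mathcal W$ satisfies
$$|e^\top(u-p)|\le\tfrac12\|e\|_*^2+\tfrac12(u-p)^\top\Sigma(u-p)\le\tfrac12\|e\|_*^2+\ell_t(u).$$
Consequently,
$$\ell_t^\circ(w)=\ell_t(w)-\ell_t(p^\circ)+e^\top(p^\circ-p)+e^\top(p-w)\le2\ell_t(w)+\|e\|_*^2.$$
The same bound holds with $\ell_t$ and $\ell_t^\circ$ exchanged. With $\mathcal E:=\sum_t\|\mu(t)-\mu^\circ(t)\|_*^2$, Theorem 3.5 gives, on every sample path,
$$\mathcal L^\circ(\widehat w)\le2R\cdot\mathrm{OPT}+\mathcal E\le4R\cdot\mathrm{OPT}^\circ+(2R+1)\mathcal E.$$

It remains to bound $\mathbb E\,\mathcal E$. The seminorm $\|\cdot\|_*$ is Euclidean, so $\|\cdot-y(t)\|_*^2$ is $1/(8Y_*^2)$-exp-concave on the ball of radius $Y_*$. Fixed Share is exponential weighting over window sequences, with a prior that gives mass at least $e^{-\mathcal C}$ to every sequence with at most $K$ switches. The standard bound for exp-concave losses (Cesa-Bianchi and Lugosi, 2006, Sections 3.3 and 5.2) therefore gives
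$$\sum_t\|\mu(t)-y(t)\|_*^2\le\sum_t\|\widehat\mu_{j_t}(t)-y(t)\|_*^2+8Y_*^2\,\mathcal C.$$
Both forecasts are determined before $y(t)$ is observed. After taking expectations, the conditional variances of $y(t)$ cancel, leaving
$$\mathbb E\,\mathcal E\le\sum_t\mathbb E\|\widehat\mu_{j_t}(t)-\mu^\circ(t)\|_*^2+8Y_*^2\,\mathcal C.$$
Substituting this into the pathwise bound completes the proof. ∎
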